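\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\bx}{{\mathbf x}}
\newcommand{\bX}{{\mathbf X}}
\newcommand{\bz}{{\mathbf z}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\bv}{{\mathbf v}}
\newcommand{\bn}{{\mathbf n}}
\newcommand{\iR}{\mathbb{R}}
\newcommand{\iE}{\mathbb{E}}

\title{Short Proofs for Curriculum Learning, with Convex Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Curriculum learning presents a learner with easy examples before hard ones.
Weinshall and Amir supported this practice by showing, for linear regression
and for hinge loss classification, that the expected progress of a stochastic
gradient step decreases with the loss of the example under the optimal
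hypothesis. We give simpler proofs of this result. For regression it follows
from one orthogonal decomposition. For the hinge loss it follows from a
comparison of two individual examples, which needs no density and no
differentiation of an integral, and which is valid at every step size. We also
give short proofs of the companion results on the loss under the current
hypothesis, correcting a formula and a hypothesis in the regression case.
\end{abstract}

\section{Introduction}

A learner trained by Stochastic Gradient Descent (SGD) gains more from some
examples than from others. Two popular heuristics try to exploit this, and
they seem to pull in opposite directions. Curriculum learning
\citep{bengio} begins with easy examples, whereas hard example mining
\citep{shrivastava} seeks out difficult ones.

\citet{wa}, henceforth WA, reconciled the two by separating the \emph{global}
difficulty of an example, measured at the optimal hypothesis, from its
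\emph{local} difficulty, measured at the current one. Their main result is
that the expected convergence rate decreases with global difficulty, in linear
regression (their Theorem~3.1) and in hinge loss classification (their
Theorem~4.1). Two companion results (their Theorems~3.2 and~4.3) say that, at
fixed global difficulty, the rate increases with local
difficulty.\footnote{Theorem numbers, and all our comments on specific
statements, refer to the arXiv version of December 2018. We have not compared
these statements with the journal version.}

The existing proofs proceed by computing the expected rate and differentiating
it. For regression the computation passes through projections onto
hyperplanes, hyperspherical coordinates and, for local difficulty, a partition
into four regions. For the hinge loss it passes through a Taylor expansion
inside a multiple integral, followed by the Leibniz rule with a moving
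boundary.

In this paper we prove these results directly. The main new step concerns the
hinge loss. We make an example harder by sliding it against the optimal
direction, and show that its contribution cannot improve. Only two facts are
used: such a slide cannot reduce the angle to the optimal direction, and a
vector is at least as long as its projection. Averaging gives the theorem of
WA. Since the comparison is exact, it also gives a version with no restriction
on the step size, under a stronger independence assumption.

Both global theorems are proved in full, under the assumptions used by WA. The
local theorem for the hinge loss reduces to one line. The local theorem for
regression needs a repair, because its printed hypothesis is not the
inequality used in its proof. We prove it under a weaker form of the latter
inequality, and show in Appendix~\ref{app} that the printed one is either
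unsatisfiable or insufficient, depending on how it is read.

\paragraph{Related Work.}
The regression theorems first appeared in \citet{wca}, with essentially the
proofs given by WA. We know of no simpler published treatment of them, or of
the hinge loss theorems. \citet{yengera} obtained analogous results for
imitation learning with small steps. Earlier, \citet{liu} expanded the squared
distance to the target after one SGD step in order to select teaching
examples, and we use the same expansion in Section~\ref{sec:reg-local}.

Two further tools are borrowed. The decomposition in
Section~\ref{sec:reg-global} is the one-step case of the standard
bias-variance decomposition for least squares SGD
\citep[e.g.][]{defossez}. Comparing expectations by placing two random
variables on one probability space is the classical coupling method
\citep{lindvall}. The two nontrivial situations in our
Lemma~\ref{lem:slide}, where both examples or only one of them trigger an
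update, correspond to the interior and boundary terms in WA's application of
the Leibniz rule. No result from these works is assumed below.

Section~\ref{sec:defs} fixes the notation. Section~\ref{sec:reg} treats linear
regression, and Section~\ref{sec:hinge} treats the hinge loss.

\section{Notations and Definitions}
\label{sec:defs}

An example is a pair $\bX=(\bx,y)$ drawn from a distribution $\mathcal D$,
where $\bx\in\iR^{d+1}$ may include a constant coordinate for the bias. Given
a loss $L(\bX,\bw)$, let $\bar\bw$ be the optimal hypothesis and $\bw_t$ the
current one. Both are held fixed. The global and local difficulty scores are
\[
\Psi=g(L(\bX,\bar\bw)),\qquad \Upsilon=g(L(\bX,\bw_t)),
\]
where $g$ is the square root for regression and the identity for the hinge
loss.

One SGD step on $\bX$, with step size $\eta>0$, produces $\bw_{t+1}$. Its
\emph{gain} $G$ is the progress made towards $\bar\bw$, as specified
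separately for each problem. The \emph{expected convergence rates} are
\[
\Delta(\Psi)=\iE[G\mid\Psi],\qquad
\Delta(\Psi,\Upsilon)=\iE[G\mid\Psi,\Upsilon].
\]
Three of the four theorems of WA neglect terms of order $\eta^2$. This means
replacing $G$ by $\eta\dot G$, where $\dot G=\lim_{\eta\to0}G/\eta$. We write
$\dot\Delta$ for the corresponding conditional expectation of $\dot G$, and
call it the \emph{first order rate}. As in WA, the expectations that occur are
assumed to be finite, and monotonicity is meant in the weak sense.

\section{Linear Regression}
\label{sec:reg}

For the loss $L(\bX,\bw)=(\bx\cdot\bw-y)^2$, the step and its gain are
\[
\bw_{t+1}=\bw_t+2\eta\rho\,\bx,\qquad
G=\|\bar\bw-\bw_t\|^2-\|\bar\bw-\bw_{t+1}\|^2,
\]
where $\rho=y-\bx\cdot\bw_t$. Write $y=\bx\cdot\bar\bw+\sigma\Psi$ with
$\sigma=\pm1$. We adopt the symmetry assumption of WA: conditionally on
$\Psi$, the sign $\sigma$ is fair and independent of $\bx$, and the
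distribution of $\bx$ is the same for all $\Psi$.

Write $\bar\bw-\bw_t=\lambda\bn$ with $\lambda\ge0$ and $\|\bn\|=1$. Let
$r=\|\bx\|$ and $u=\bx\cdot\bn=r\cos\vartheta$, where $\vartheta$ is the angle
between $\bx$ and $\bn$. Then $\rho=\lambda u+\sigma\Psi$.

\subsection{Higher \emph{global difficulty} slows convergence}
\label{sec:reg-global}

The error after the step has one part inherited from $\bw_t$ and one part
injected by the label. Keeping them apart proves the theorem.

\begin{theorem}[WA, Theorem 3.1]
\label{thm:reg}
The rate $\Delta(\Psi)$ decreases with $\Psi$, for every $\eta$. If
$\eta\le\iE[r^2\cos^2\vartheta]/\iE[r^4\cos^2\vartheta]$, it also increases
with $\lambda$ along the fixed direction $\bn$.
\end{theorem}

\begin{proof}
We have
$\bar\bw-\bw_{t+1}=\lambda(\bn-2\eta u\bx)-2\eta\sigma\Psi\bx$.
In the squared norm the cross term has mean zero, since $\sigma$ is fair and
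independent of $\bx$. Hence
\[
\Delta(\Psi)=\lambda^2\bigl(1-\iE\|\bn-2\eta u\bx\|^2\bigr)
-4\eta^2\Psi^2\,\iE[r^2].
\]
This decreases with $\Psi$. The coefficient of $\lambda^2$ is
$4\eta(\iE[u^2]-\eta\iE[r^2u^2])$, which is nonnegative under the stated bound
on $\eta$.
\end{proof}

\subsection{Higher \emph{local difficulty} speeds up convergence}
\label{sec:reg-local}

Fix $\Psi,\lambda>0$, and suppose with WA that $u$ has a density $f$. In terms
of the even function $h(v)=f(v/\lambda)+f(-v/\lambda)$, the quantity they
denote by $\nabla$ is
\[
\nabla=\frac{h(\Psi+\Upsilon)-h(\Psi-\Upsilon)}
{h(\Psi+\Upsilon)+h(\Psi-\Upsilon)}\in[-1,1].
\]
We call $\Upsilon>0$ \emph{attainable} if the denominator is positive.

\begin{lemma}
\label{lem:local}
For attainable $\Upsilon$, we have
$\dot\Delta(\Psi,\Upsilon)=4(\Upsilon^2+\Psi\Upsilon\nabla)$.
\end{lemma}

\begin{proof}
From $G=\lambda^2-\|\lambda\bn-2\eta\rho\bx\|^2$ we get
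$\dot G=4\rho\lambda u=4(\Upsilon^2-\Psi\sigma\rho)$. The variable
$\sigma\rho=\Psi+\lambda\sigma u$ has density proportional to $h(\Psi-v)$ at
$v$. Given $|\sigma\rho|=\Upsilon$, it therefore equals $\Upsilon$ or
$-\Upsilon$ with odds $h(\Psi-\Upsilon):h(\Psi+\Upsilon)$, and its mean is
$-\Upsilon\nabla$.
\end{proof}

\begin{theorem}[WA, Theorem 3.2, corrected]
\label{thm:reg-local}
The first order rate $\dot\Delta(\Psi,\Upsilon)$ increases with $\Upsilon$ on
every interval of attainable values on which $\nabla$ is differentiable and
$\frac{\partial\nabla}{\partial\Upsilon}\ge\frac1\Upsilon-\frac2\Psi$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:local} and $\nabla\ge-1$,
\[
\frac14\frac{\partial\dot\Delta}{\partial\Upsilon}
=2\Upsilon+\Psi\nabla+\Psi\Upsilon\frac{\partial\nabla}{\partial\Upsilon}
\ge2\Upsilon-\Psi+(\Psi-2\Upsilon)=0.\qedhere
\]
\end{proof}

The last line of WA's proof uses the bound
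$\frac{\partial\nabla}{\partial\Upsilon}\ge\frac1\Upsilon-\frac1\Psi$, which
implies ours. Appendix~\ref{app} completes the comparison.

\section{Classification with the Hinge Loss}
\label{sec:hinge}

Now $y=\pm1$, and an example enters only through $\bz=y\bx$. The loss is
$L(\bX,\bw)=\max(1-\bz\cdot\bw,0)$, and hypotheses are unit vectors. Let
$c=\bar\bw\cdot\bw_t=\cos\vartheta$, where $\vartheta$ now denotes the angle
between the two hypotheses. Choose orthonormal coordinates in which
$\bar\bw=(1,0,\dots,0)$ and $\bw_t=(\cos\vartheta,\sin\vartheta,0,\dots,0)$.
Then $z_1\ge1-\Psi$, with equality whenever $\Psi>0$.

Call $\bz$ \emph{active} if $\bz\cdot\bw_t\le1$. An active example moves
$\bw_t$ to the normalization of $\bw_t+\eta\bz$, and an inactive one leaves it
in place. The gain is the increase in cosine similarity to $\bar\bw$:
\[
G(\bz)=\begin{cases}H(\bz)&\bz\text{ active}\\0&\bz\text{ inactive,}\end{cases}
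\qquad
H(\bz)=\frac{c+\eta z_1}{\|\bw_t+\eta\bz\|}-c,
\]
with the convention $0/0=0$. The denominator has derivative $\bz\cdot\bw_t$ at
$\eta=0$, and so\footnote{The cosine between $\bw_t+\bv$ and $\bar\bw$ is
bounded, and smooth near $\bv=0$, so its first order Taylor remainder is at
most $C\|\bv\|^2$ for all $\bv$. Thus $\Delta=\eta\dot\Delta+O(\eta^2)$
whenever $\bz$ has a finite conditional second moment.}
\begin{equation}
\label{eq:first}
\dot G(\bz)=\begin{cases}z_1-c\,\bz\cdot\bw_t&\bz\text{ active}\\
0&\bz\text{ inactive.}\end{cases}
\end{equation}
In particular, $\dot G$ depends only on $(z_1,z_2)$.

\subsection{Higher \emph{global difficulty} slows convergence}

We first compare an example with a harder copy of itself. No distribution is
involved, and the step size is arbitrary.

\begin{lemma}
\label{lem:slide}
Let $\bz'=\bz-\delta\bar\bw$ with $\delta>0$. Assume that $z_1\le c$ if $c>0$,
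and that $z_1'\ge c$ if $c<0$. Then $G(\bz')\le G(\bz)$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Lowering the first coordinate of a vector cannot raise its cosine with
$\bar\bw$, since $a/\sqrt{a^2+b^2}$ increases with $a$. Hence
$H(\bz')\le H(\bz)$, and we are done unless exactly one of the two examples is
inactive. That example $\bv$ satisfies
\[
N:=\|\bw_t+\eta\bv\|\ge(\bw_t+\eta\bv)\cdot\bw_t>1+\eta .
\]
Since $\bz'\cdot\bw_t=\bz\cdot\bw_t-\delta c$, there are two possibilities.

\textbf{Case 1:} $c>0$ and $\bv=\bz$. Then $c+\eta z_1\le c(1+\eta)\le cN$, so
$G(\bz')=H(\bz')\le H(\bz)\le0=G(\bz)$.

\textbf{Case 2:} $c<0$ and $\bv=\bz'$. Then $c+\eta z_1'\ge c(1+\eta)\ge cN$,
so $G(\bz')=0\le H(\bz')\le H(\bz)=G(\bz)$.
\end{proof}

To pass to expectations, we assume that the conditional distribution of $z_2$
given $\Psi$ is the same for all $\Psi$. WA use this assumption in their
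Lemma~4.2 and Theorem~4.1, where a single density $f(x_2)$ serves for every
score. We do not need this distribution to have a density. WA treat one label
at a time, and everything here can equally be read conditionally on $y$.

\begin{theorem}[WA, Theorem 4.1]
\label{thm:hinge}
The first order rate $\dot\Delta(\Psi)$ decreases with $\Psi$ on the range
$\Psi>1-c$ if $c>0$, on the range $\Psi<1-c$ if $c<0$, and everywhere if
$c=0$.
\end{theorem}

\begin{proof}
Take $\Psi<\Psi'$ in the range. Draw $\bz$ conditionally on the score $\Psi$,
and obtain $\bz'$ by lowering its first coordinate to $1-\Psi'$. If $c>0$ then
$z_1=1-\Psi<c$, and if $c<0$ then $z_1'=1-\Psi'>c$. Lemma~\ref{lem:slide}
therefore gives $G(\bz')\le G(\bz)$ for all $\eta>0$, and hence
$\dot G(\bz')\le\dot G(\bz)$. By assumption, $(z_1',z_2')$ is distributed as
the first two coordinates of an example with score $\Psi'$. Taking
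expectations gives $\dot\Delta(\Psi')\le\dot\Delta(\Psi)$.
\end{proof}

When both examples are active, (\ref{eq:first}) gives
$\dot G(\bz)-\dot G(\bz')=\delta\sin^2\vartheta$. The decrease is thus strict
whenever this event has positive probability and $\sin\vartheta\ne0$. The same
argument also controls the exact rate.

\begin{corollary}
If the conditional distribution of $(z_2,\dots,z_{d+1})$ given $\Psi$ is the
same for all $\Psi$, then $\Delta(\Psi)$ decreases on the ranges of
Theorem~\ref{thm:hinge}, for every $\eta>0$.
\end{corollary}

\begin{proof}
The whole vector $\bz'$ is now distributed as an example with score $\Psi'$,
so we can take expectations in $G(\bz')\le G(\bz)$ directly.
\end{proof}

This stronger assumption is meant for data with no constant coordinate, or
with optimal bias zero, since otherwise a slide along $\bar\bw$ alters that
coordinate. Theorem~\ref{thm:hinge} uses only $(z_1',z_2')$ and is not subject
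to this restriction.

\subsection{Higher \emph{local difficulty} speeds up convergence}

Together, the two scores determine the first order gain of an example, so
there is nothing to average.

\begin{theorem}[WA, Theorem 4.3]
Let $c\ge0$ and fix $\Psi>0$. Then $\dot\Delta(\Psi,\Upsilon)$ increases with
$\Upsilon$ on the range $\Upsilon>0$.
\end{theorem}

\begin{proof}
An example with these scores is active, with $z_1=1-\Psi$ and
$\bz\cdot\bw_t=1-\Upsilon$. By (\ref{eq:first}),
$\dot\Delta(\Psi,\Upsilon)=1-\Psi-c(1-\Upsilon)$.
\end{proof}

The condition $\Psi>0$ is implicit in WA, whose proof starts from
$z_1=1-\Psi$. At $\Psi=0$ one only knows that $z_1\ge1$, and the conditional
mean of $z_1$ may itself fall with $\Upsilon$.

\section{Summary and Discussion}

We have reproved the monotonicity of the convergence rate in the global
difficulty by changing that difficulty while keeping the rest of the example
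fixed. In regression, a harder example adds noise that is orthogonal, on
average, to the inherited error. With the hinge loss, a harder example is no
more useful than its easier copy, at any step size, within the ranges
identified by WA. The results on local difficulty follow from writing the
first order gain in terms of the two scores.

The proofs also isolate the role of the data distribution. In both global
theorems it must supply easy and hard examples that are alike in the other
relevant respects. When the features of hard examples differ systematically
from those of easy ones, the theorems make no prediction, and a curriculum
should take that dependence into account.

\begin{thebibliography}{8}

\bibitem[Bengio et~al.(2009)]{bengio}
Y.~Bengio, J.~Louradour, R.~Collobert, and J.~Weston.
\newblock Curriculum learning.
\newblock In \emph{International Conference on Machine Learning}, 2009.

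\bibitem[D\'efossez and Bach(2014)]{defossez}
A.~D\'efossez and F.~Bach.
\newblock Constant step size least-mean-square: Bias-variance trade-offs and
optimal sampling distributions.
\newblock arXiv:1412.0156, 2014.

\bibitem[Lindvall(1992)]{lindvall}
T.~Lindvall.
\newblock \emph{Lectures on the Coupling Method}.
\newblock Wiley, 1992.

\bibitem[Liu et~al.(2017)]{liu}
W.~Liu, B.~Dai, A.~Humayun, C.~Tay, C.~Yu, L.~B. Smith, J.~M. Rehg, and
L.~Song.
\newblock Iterative machine teaching.
\newblock In \emph{International Conference on Machine Learning}, 2017.
arXiv:1705.10470.

\bibitem[Shrivastava et~al.(2016)]{shrivastava}
A.~Shrivastava, A.~Gupta, and R.~Girshick.
\newblock Training region-based object detectors with online hard example
mining.
\newblock In \emph{IEEE Conference on Computer Vision and Pattern
Recognition}, 2016.

\bibitem[Weinshall and Amir(2018)]{wa}
D.~Weinshall and D.~Amir.
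\newblock Theory of curriculum learning, with convex loss functions.
\newblock arXiv:1812.03472, 2018. Journal version: \emph{Journal of Machine
Learning Research}, 21(222):1--19, 2020.

\bibitem[Weinshall et~al.(2018)]{wca}
D.~Weinshall, G.~Cohen, and D.~Amir.
\newblock Curriculum learning by transfer learning: Theory and experiments
with deep networks.
\newblock In \emph{International Conference on Machine Learning}, 2018.
arXiv:1802.03796.

\bibitem[Yengera et~al.(2021)]{yengera}
G.~Yengera, R.~Devidze, P.~Kamalaruban, and A.~Singla.
\newblock Curriculum design for teaching via demonstrations: Theory and
applications.
\newblock In \emph{Advances in Neural Information Processing Systems}, 2021.
arXiv:2106.04696.

\end{thebibliography}

\appendix

\section{The Original Statement on Local Difficulty in Regression}
\label{app}

This appendix explains why Section~\ref{sec:reg-local} departs from
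Theorem~3.2 of WA. None of the proofs above depends on it.

\paragraph{The formula.}
WA obtain $4(\Psi^2+\Upsilon^2+2\Psi\Upsilon\nabla)$ for the first order rate.
This tends to $4\Psi^2$ as $\Upsilon\to0$, although an example with
$\Upsilon=0$ causes no update. The discrepancy comes from dropping the second
term of $\dot G=4\lambda^2u^2+4\lambda\Psi\sigma u$. That term has mean zero
given $\Psi$, but in general not given both $\Psi$ and $\Upsilon$.
Lemma~\ref{lem:local} retains it.

\paragraph{The hypothesis.}
The printed assumption is that, for all $\Upsilon$,
\begin{equation}
\label{eq:printed}
\frac{\partial\nabla}{\partial\Upsilon}\ge
\frac\Psi\Upsilon-\frac\Upsilon\Psi .
\end{equation}
Suppose first that this is required for every $\Upsilon>0$. Then
$\nabla-\Psi\log\Upsilon+\Upsilon^2/(2\Psi)$ is increasing on $(0,\infty)$.
But $\nabla$ is bounded, so this function tends to $+\infty$ as
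$\Upsilon\to0$, a contradiction. On this reading the printed theorem is true
vacuously. The same obstruction applies to any lower bound that grows like
$1/\Upsilon$ near zero, which is why Theorem~\ref{thm:reg-local} is stated on
intervals.

Suppose instead that (\ref{eq:printed}) is required only for attainable
$\Upsilon$. Then the conclusion can fail. Take $\bx=(u,1)$, $\bn=(1,0)$,
$\Psi=\lambda=1$, and $f(u)$ proportional to $(u-200)_+^2\,9^{-u}$, where
$a_+=\max(a,0)$. The attainable values are $\Upsilon>199$. With
$s=\Upsilon-201$,
\[
\nabla=\frac{1-R}{1+R},\qquad R=\frac{81\,s_+^2}{(s+2)^2},\qquad
0\le\frac{dR}{ds}=\frac{324\,s_+}{(s+2)^3}\le81 .
\]
Thus $\frac{\partial\nabla}{\partial\Upsilon}\ge-162>\frac1\Upsilon-\Upsilon$,
and (\ref{eq:printed}) holds at every attainable value. However, $\nabla=1$ at
$\Upsilon=201$ and $\nabla=0$ at $\Upsilon=201.25$. By Lemma~\ref{lem:local},
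$\dot\Delta/4$ falls between these two points from $201\cdot202=40602$ to
$201.25^2<40502$.

\end{document}
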